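\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\ad}{ad}

\title{Rate-Optimal Parameter Estimation in Polynomial Hypoelliptic Stochastic Differential Equations Based on Finitely Many Moments}
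\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The usual explicit estimators for discretely observed diffusions rely on each transition being nearly Gaussian. With degenerate noise this can fail, already for the Lorenz system forced in two of its three equations. We consider equations with polynomial coefficients whose generator is affine in the parameter and satisfies H\"ormander's condition uniformly in the parameter. The noise may be multiplicative and of unknown rank. The brackets may have any depth, and their ranks may vary from point to point. For a small step $h$, we compare the Hellinger distance between two transition laws, an explicit function of the Lie brackets, and a distance between finitely many conditional moments. We prove that they are equivalent after averaging over a fixed number of steps, up to errors of arbitrarily high order in $h$. This leads to an explicit estimator that uses no brackets and is asymptotically normal at the optimal rate in every direction. Here we assume a stationary, exponentially mixing process with all moments, a sample size $N$ at most polynomial in $1/h$, and a horizon so long that no unit interval dominates the information. We do not claim the optimal variance constant, and the number of moments given by the proof is large. For the Lorenz system with no noise in the third equation, the optimal rate is $\sqrt{h/(N\log(1/h))}$ for the geometric factor and $h^{5/2}/\sqrt N$ for the vanishing noise variance.
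\end{abstract}

\section{Introduction}

Stochastic differential equations (SDEs) with polynomial coefficients describe convection, spiking neurons, nonlinear oscillators and truncated fluid flows. Often the random forcing enters only a few equations, and the nonlinearity carries it to the others. We consider
\begin{equation}\label{eq:SDE}
dX_t=F(X_t;\theta)\,dt+\Sigma(X_t;\theta)\,dW_t ,
\end{equation}
observed at times $t_k=kh$, $k=0,\dots,N$, with $h\to0$. We ask how accurately $\theta$ can be estimated when $\Sigma\Sigma^\top$ need not be invertible, and whether an explicit estimator reaches that accuracy.

For elliptic ergodic models both questions are settled. The optimal rates are $1/\sqrt{Nh}$ for the drift and $1/\sqrt N$ for the diffusion \citep{Gobet}. Gaussian objective functions with expanded moments attain them when $Nh^p\to0$ for some $p$ \citep{Kessler,UY}. Quadratic martingale estimating functions attain them as well \citep{BS,Jacobsen,Sorensen}.

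Our starting point is the work of \citet{PSD}, who built efficient estimators from the Lie--Trotter and Strang splittings, allowed superlinear drifts, and tested the estimators on the stochastic Lorenz system. They single out additive noise and an invertible $\Sigma\Sigma^\top$ as limitations, and they defer the hypoelliptic case. Splitting estimators have since been extended to second-order equations \citep{PSD2} and to Pearson-type noise \citep{PSD3}, and the choice of splitting has been studied by \citet{JCD}.

The hypoelliptic literature assumes that the noise reaches every coordinate through a short chain of full-rank couplings. \citet{DS} and \citet{GY} treat one coupling, and \citet{FO} prove local asymptotic mixed normality for a model of this kind. \citet{IBG} treat two couplings, and \citet{IB} relax the sampling condition to $Nh^p\to0$. In these models a rescaled transition is asymptotically Gaussian, and each coordinate has its own fixed power of $h$.

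H\"ormander's condition guarantees neither property. If the noise is removed from the third Lorenz equation, the coupling vanishes on the vertical axis. Near that axis the third coordinate fluctuates on the scale $h^2$ instead of $h^{3/2}$, and it is not Gaussian. We shall see that the vicinity of the axis carries most of the information on two parameters, so it cannot be discarded. Non-Gaussian small-time limits of polynomial SDEs are studied by \citet{FH}. Table \ref{tab} summarizes the statistical results.

\begin{table}[h]\small
\begin{tabularx}{\textwidth}{@{}XXXX@{}}
\toprule
\textbf{Work}&\textbf{Noise structure}&\textbf{Asymptotic regime}&\textbf{Result}\\ \midrule
\citet{Kessler}; \citet{UY}&Elliptic&$Nh\to\infty$, $Nh^p\to0$&Efficient\\
\citet{PSD}&Elliptic, additive&$Nh\to\infty$, $Nh^2\to0$&Efficient\\
\citet{DS}; \citet{GY}&One full-rank coupling&$Nh\to\infty$, $Nh^2\to0$&Asymptotically normal\\
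\citet{IB}&At most two full-rank couplings&$Nh\to\infty$, $Nh^p\to0$&Asymptotically normal\\
\textbf{This paper}&H\"ormander, any depth, varying ranks&(A5), $Nh^p\to0$&Asymptotically normal, rate-optimal\\ \bottomrule
\end{tabularx}
\caption{Explicit estimators in the ergodic case. The earlier results allow non-polynomial coefficients and nonlinear parametrizations, which we do not.}\label{tab}
\end{table}

We keep the Gaussian objective function but apply it to all monomials of the increment up to a fixed degree. For polynomial models with an affine generator and a uniform H\"ormander condition, our contributions are the following.
\begin{enumerate}
\item We determine the order of the small-time Hellinger distance, averaged over a fixed number of steps, in terms of Lie brackets. We show that finitely many moments capture it (Theorem \ref{thm:main}).
\item We bound the error of an explicit estimator along the observed path. This needs bounded moments and $N$ polynomial in $1/h$, but no ergodicity (Theorem \ref{thm:cons}).
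\item With stationarity, exponential mixing and the horizon condition (A5) added, one Gauss--Newton step gives asymptotic normality at a rate that no estimator improves (Theorems \ref{thm:clt} and \ref{thm:low}).
\item We find all six optimal rates for the degenerate Lorenz system (Theorem \ref{thm:lorenz}).
\end{enumerate}

Several ingredients are borrowed. Measuring vectors against scaled brackets goes back to \citet{NSW}; see \citet{BCP} for related norms. Our integration by parts follows \citet{KS}, and Malliavin representations of the score were used by \citet{Gobet} and \citet{FO}. Recovering a generator from several time steps is a device of \citet{Stanton}, and the weights in the last step are the optimal weights of \citet{BS}. The main new tool is Lemma \ref{lem:coord}. It provides polynomial coordinates of bounded degree adapted to the brackets, uniformly across the points where ranks change. Its proof is a dimension count in the style of Siegel's lemma.

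Section \ref{sec:setup} defines the model and the estimators. Section \ref{sec:one} states the one-step comparison, and Section \ref{sec:aux} the lemmas behind it. Section \ref{sec:asy} contains the asymptotics, and Section \ref{sec:lor} treats the Lorenz system. The proofs are in the Supplementary Material.

\textbf{\emph{Notation}.} We write $|\cdot|$ for Euclidean and matrix norms, and $I$ for the identity matrix. Symmetric matrices are ordered as quadratic forms. Vector fields are identified with first-order operators. Positive constants $c,C$ and exponents $b$ may change from line to line. They never depend on $h$, $N$, $x$ or on the parameter values being compared, and $\asymp$ means that a ratio lies between two such constants. A quantity is $O(h^\infty)$ if it is $O(h^q)$ for every $q$. An event is \emph{overwhelming} if its complement has probability $O(h^\infty)$. All statements are for sufficiently small $h$.

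\section{Problem setup}\label{sec:setup}

In \eqref{eq:SDE}, $X_t\in\R^d$ and $W$ is an $m$-dimensional Wiener process. The parameter set $\Theta\subset\R^{d_\theta}$ is compact and convex with nonempty interior. The true value $\theta_0$ may lie on its boundary. The law of $X_0$ is the same for all $\theta$. Let $V_1,\dots,V_m$ be the columns of $\Sigma$ and let $V_0$ be the Stratonovich drift, so that the generator is $L_\theta=V_0+\frac12\sum_{i\ge1}V_i^2$. A \emph{bracket of length $k$} is a field $[V_{i_k},\dots[V_{i_2},V_{i_1}]\dots]$ with $i_1\geq1$ and $i_2,\dots,i_k\ge0$.

\subsection{Assumptions}

\begin{itemize}
\item[(A1)] The entries of $F$ and $\Sigma$ are polynomials in $x$ of degree at most $\chi\ge1$, with coefficients bounded on $\Theta$. The map $\theta\mapsto L_\theta$ is affine and injective. Solutions do not explode.
\item[(A2)] There are $\ell_0,q_0\ge1$ such that the brackets $V$ of length at most $\ell_0$ satisfy $\sum_V V(x)V(x)^\top\ge c(1+|x|)^{-q_0}I$ for all $x\in\R^d$ and $\theta\in\Theta$.
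\item[(A3)] We have $\sup_t\E_{\theta_0}|X_t|^q<\infty$ for all $q$. Moreover $h\to0$, and $N\le h^{-p_0}$ for some fixed $p_0$.
\item[(A4)] Under $\theta_0$, the process is stationary with marginal law $\nu_0$, and its strong mixing coefficients decay exponentially.
\end{itemize}
Assumption (A1) holds, for example, when the unknowns are coefficients of the drift and entries of a constant matrix $\Sigma\Sigma^\top$. Assumption (A2) is H\"ormander's condition, with polynomial degeneration allowed at infinity. It does not require the rank of $\Sigma$, or of any family of shorter brackets, to be constant in $x$ or $\theta$.

\subsection{Brackets}

Put $Y_0=hV_0$ and $Y_i=\sqrt h\,V_i$ for $i\ge1$. Let $\cG$ be the list of brackets of these scaled fields, and let $\cG_\ell$ consist of those of length at most $\ell=4\ell_0$. Define
\[
M_h(x)=\sum_{U\in\cG_\ell}U(x)U(x)^\top .
\]
For a differential operator $A$ of order at most two with $A1=0$, set
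\[
\|A\|_x^2=\min\Big\{\sum_Uc_U^2+\sum_{U,U'}c_{UU'}^2:\ Af(x)=\sum_Uc_U\,Uf(x)+\sum_{U,U'}c_{UU'}\,UU'f(x)\text{ for all smooth }f\Big\},
\]
where $U,U'$ range over $\cG_\ell$. Extend $L_\theta$ affinely to $\R^{d_\theta}$ and put $A_\delta=h(L_{\theta+\delta}-L_\theta)$, which is linear in $\delta$. The \emph{bracket information} is the symmetric matrix $\Gamma_h(x;\theta)$ defined by
\begin{equation}\label{eq:Gamma}
\delta^\top\Gamma_h(x;\theta)\,\delta=\|A_\delta\|_x^2 ,
\end{equation}
with the brackets computed at $\theta$. It solves a least squares problem and is a rational function of $x$ and $\sqrt h$. We write $\Gamma_h(x)=\Gamma_h(x;\theta_0)$. Under (A4), let
\[
I_N=N\int\Gamma_h\,d\nu_0,\qquad \gamma_h(x)=N\tr\big(I_N^{-1}\Gamma_h(x)\big).
\]

\begin{lemma}\label{lem:crude}
Under (A1)--(A2), $|\Gamma_h(x;\theta)|\le Ch^{-b}(1+|x|)^b$. Under (A1)--(A4), $I_N\ge cNh\,I$.
\end{lemma}

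The function $\gamma_h$ has mean $d_\theta$ and shows where the information is located. Our last assumption says that the horizon $Nh$ is long enough to average it.
\begin{itemize}
\item[(A5)] For some $\alpha>0$, $\ \Lambda_h:=\E_{\theta_0}\big[\big(h\sum_{0\le k<1/h}\gamma_h(X_{t_k})\big)^2\big]\le Nh^{1+\alpha}$.
\end{itemize}

\begin{remark}
Assumption (A5) excludes no model. Indeed, $\Lambda_h\le4\int\gamma_h^2\,d\nu_0\le Ch^{-b}$ by Lemma \ref{lem:crude}, so (A5) holds once $N$ exceeds a model-dependent power of $1/h$. If $\gamma_h(x)\le C(1+|x|)^C$, it holds whenever $Nh^{1+\alpha}\to\infty$ for some $\alpha>0$.
\end{remark}

\subsection{Moments}

Fix a degree $D$ and an expansion order $J$. Let $\phi_x(y)$ be the vector of all monomials in $y-x$ of degrees $1,\dots,D$. With $\cT_\theta=\sum_{j=0}^J(hL_\theta)^j/j!$ acting on $y$, define
\[
\mu(x;\theta)=(\cT_\theta\phi_x)(x),\qquad
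\Omega(x;\theta)=\big(\cT_\theta(\phi_x\phi_x^\top)\big)(x)-\mu(x;\theta)\mu(x;\theta)^\top .
\]
These are polynomials in $(x,\theta,h)$, obtained by differentiation alone. We write $\dot\mu=\partial_\theta\mu$ and $Q=\dot\mu^\top\Omega^{-1}\dot\mu$.

Put $\eta=\min\{1/(8\chi),1/q_0\}$ and $\cB_h=\{|x|\le h^{-\eta}\}$. Under (A3), the event that the whole sample lies in $\cB_h$ is overwhelming. For large $J$, the matrix $\Omega$ is positive definite on $2\cB_h\times\Theta$; see \eqref{eq:Omega}.

\subsection{Estimators}

Let $Z_k(\theta)=\phi_{X_{t_{k-1}}}(X_{t_k})-\mu(X_{t_{k-1}};\theta)$. The objective function is
\begin{equation}\label{eq:obj}
\mathcal L(\theta)=\sum_{k=1}^N\Big(\log\det\Omega(X_{t_{k-1}};\theta)+Z_k(\theta)^\top\Omega(X_{t_{k-1}};\theta)^{-1}Z_k(\theta)\Big).
\end{equation}
For $D=1$ this is the Gaussian approximation of \citet{Kessler}. Let $\tilde\theta_N$ minimize $\mathcal L$ over $\Theta$. One Gauss--Newton step gives
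\begin{equation}\label{eq:est}
\hat\theta_N=\tilde\theta_N+\hat C_N^{-1}\sum_{k=1}^N(\dot\mu^\top\Omega^{-1})(X_{t_{k-1}};\tilde\theta_N)\,Z_k(\tilde\theta_N),\qquad
\hat C_N=\sum_{k=1}^NQ(X_{t_{k-1}};\tilde\theta_N).
\end{equation}
We do not project $\hat\theta_N$ onto $\Theta$. The estimators are defined arbitrarily when the matrices involved fail to be positive definite. They require no simulation, no brackets and no knowledge of the rates.

\subsection{An example: the stochastic Lorenz system}

The stochastic Lorenz system has
\begin{equation}\label{eq:lorenz}
F(x)=\big(p(x_2-x_1),\ rx_1-x_2-x_1x_3,\ x_1x_2-cx_3\big)^\top,\qquad\Sigma=\mathrm{diag}(\sigma_1,\sigma_2,\sigma_3).
\end{equation}
In this example $c$ denotes the geometric factor. Let $\theta=(p,r,c,\sigma_1^2,\sigma_2^2,\sigma_3^2)$ range over a box on which the first five coordinates are positive and $\sigma_3^2$ ranges over an interval starting at $0$. The generator is affine in $\theta$, and the Lyapunov function $x_1^2+x_2^2+(x_3-p-r)^2$ prevents explosion. Since $[V_2,[V_0,V_1]]=-\sigma_1\sigma_2\partial_3$, Assumptions (A1)--(A2) hold. The family contains both the elliptic system simulated by \citet{PSD} and the degenerate system with $\sigma_3=0$.

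Deeper brackets occur in the Lorenz-96 system, where $F_j=(x_{j+1}-x_{j-2})x_{j-1}-x_j+f$ with $d\ge4$ cyclic indices. Here $[\partial_{j+1},[\partial_j,F]]=-\partial_{j+2}$. Hence nondegenerate additive noise at two neighbouring sites gives (A2) in every dimension.

\section{Order of the one-step information}\label{sec:one}

For $\theta$ and $\theta'=\theta+\delta$ in $\Theta$, let $P$ and $P'$ be the transition kernels over one step. We compare three discrepancies:
\begin{align*}
\sH(x)&=\int\Big(\sqrt{P(x,dy)}-\sqrt{P'(x,dy)}\Big)^2,\\
\sG(x)&=1\wedge\delta^\top\Gamma_h(x;\theta)\delta,\\
\sK(x)&=1\wedge|\Delta(x)|^2,\qquad\text{where }\Delta(x)=\Omega(x;\theta)^{-1/2}\big(\mu(x;\theta')-\mu(x;\theta)\big).
\end{align*}
We set $\sK=1$ where $\Omega$ is not positive definite. The first discrepancy limits every statistical procedure, the second can be computed from the vector fields, and the third is visible to \eqref{eq:obj}. Write $\bar P=\sum_{j=0}^nP^j$.

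\begin{theorem}\label{thm:main}
Assume (A1)--(A2). There is an integer $D_*$, depending only on $d$, $\chi$ and $\ell_0$, with the following property. For every $D\ge D_*$, every $K>0$ and all sufficiently large $J$, there are $n$ and $C$ such that
\begin{equation}\label{eq:main}
\sH\le C\,\bar P\sG+h^K,\qquad \sG\le C\,\bar P\sK,\qquad \sK\le C\,\sH+h^K
\end{equation}
on $\cB_h$, for all $\theta,\theta'\in\Theta$.
\end{theorem}

The two parameters need not be close, and their noise matrices may have different ranks. The averaging disappears under an invariant law.

\begin{corollary}
Under (A1)--(A4), take $\theta=\theta_0$ in Theorem \ref{thm:main}. Then each of $\int\sH\,d\nu_0$, $\int\sG\,d\nu_0$ and $\int\sK\,d\nu_0$ is at most $C$ times any other, plus $Ch^K$.
\end{corollary}
\begin{proof}
Integrate \eqref{eq:main}, using $\nu_0P=\nu_0$ and $\nu_0(\cB_h^c)=O(h^\infty)$.
\end{proof}

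For drift parameters the bracket information has a simpler form.

\begin{proposition}\label{prop:drift}
Assume (A1)--(A2). If $L_{\theta+\delta}-L_\theta=G\cdot\nabla$, then on $\cB_h$
\[
\delta^\top\Gamma_h(x;\theta)\delta\asymp h^2\,G(x)^\top M_h(x)^{-1}G(x).
\]
\end{proposition}

\begin{remark}
In the elliptic case $M_h\approx h\Sigma\Sigma^\top$, and we recover the quantity $hG^\top(\Sigma\Sigma^\top)^{-1}G$ from Girsanov's theorem. Proposition \ref{prop:drift} gives its replacement when $G$ is outside the range of $\Sigma$ and Girsanov's theorem does not apply.
\end{remark}

\section{Auxiliary properties}\label{sec:aux}

The proof of Theorem \ref{thm:main} compares all three discrepancies with the norm of $A_\delta$ as an operator on polynomials. Throughout this section we assume (A1)--(A2), fix $\theta\in\Theta$ and $x\in2\cB_h$, and put $\eps=h^{1/4}$ and $M=M_h(x)$. The letter $D$ denotes any fixed degree, on which constants may depend.

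We measure time $s$ in units of $h$, and from now on $Y_0=\partial_s+hV_0$. This changes no bracket. Let $\cH_\theta=\partial_s+hL_\theta=Y_0+\frac12\sum_{i\geq1}Y_i^2$ and $o=(0,x)$. Let $\cP_D$ be the space of polynomials in $(s,y-x)$ of degree at most $D$, and let $[f]$ be the largest absolute coefficient of $f$. For a word $w=(i_1,\dots,i_k)$ in $\{0,\dots,m\}$, possibly empty, put $|w|=k$ and $Y_w=Y_{i_1}\cdots Y_{i_k}$. Define
\[
\|f\|=\max_{|w|\le n_D}|Y_wf(o)|,\qquad f\in\cP_D,\quad n_D=(2\ell+1)D .
\]

\begin{lemma}\label{lem:norm}
Let $f,g\in\cP_D$.
\begin{enumerate}
\item[(1)] The derivatives of $f$ of order $k\le D$ at $o$ are at most $C\eps^{-2\ell k}\|f\|$. Moreover, $c\|f\|\le[f]\le C\eps^{-2\ell D}\|f\|$.
\item[(2)] Replacing $D$ by a larger degree changes $\|f\|$ by at most a constant factor. Also, $\|Y_if\|\le C\|f\|$ and $\|fg\|\le C\|f\|\|g\|$.
\end{enumerate}
\end{lemma}

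\begin{lemma}[Polynomial coordinates]\label{lem:coord}
There are $D_0=D_0(d,\chi,\ell_0)$ and $g_1,\dots,g_d\in\cP_{D_0}$ such that $\|g_j\|\le C$, $g_j(o)=0$, and $M^{1/2}\nabla_yg_j(o)$ is the $j$-th unit vector.
\end{lemma}

Let $\psi(y)$ be a fixed smooth cutoff function of $y-x$, equal to $1$ for $|y-x|\le1$ and to $0$ for $|y-x|\ge2$. Let $\xi_s$ be the solution at time $sh$, started from $x$, of the SDE with coefficients $\psi^2F$ and $\psi\Sigma$. Its generator is $\psi^2hL_\theta$, and it agrees with $X_{sh}$ until it leaves the unit ball around $x$.

\begin{lemma}[Moment bounds]\label{lem:mom}
Let $f\in\cP_D$ and $q\ge1$.
\begin{enumerate}
\item[(1)] For bounded $s$, $\|f(s,\xi_s)\|_{L^q}\le C\|f\|$. For any $2n_D+1$ fixed distinct times $s_j\ge0$, we have $\|f\|\le C\sum_j\E|f(s_j,\xi_{s_j})|$.
\item[(2)] If $f$ does not depend on $s$, then $f=\tilde f(1,\cdot)$ for a polynomial $\tilde f$ of bounded degree with $[\tilde f]\le C[f]$ and $\|\tilde f\|\le C\|f(\xi_1)\|_{L^2}$. Moreover,
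\[
[f]\le C\eps^{-2\ell D}\|f(\xi_1)\|_{L^2},\qquad\|f(\xi_1)\|_{L^q}\le C\|f(\xi_1)\|_{L^2}.
\]
\end{enumerate}
\end{lemma}

The operator norm mentioned above is
\[
\rho_D(\delta)=\sup\{\|A_\delta f\|:\ f\in\cP_D,\ \|f\|\le1\}.
\]

\begin{proposition}[Score bound]\label{prop:score}
There is a degree $D_2$ with the following property. Let $\delta$ be a direction in which $\theta$ can move within $\Theta$. Then there is a random variable $\Pi$ with $\|\Pi\|_{L^2}\le C\rho_{D_2}(\delta)$ such that, for all $\varphi\in C_b^\infty$,
\[
\frac{d}{du}\E_{\theta+u\delta}\,\varphi(\xi_1)\Big|_{u=0}=\E_\theta[\varphi(\xi_1)\Pi].
\]
\end{proposition}

\section{Asymptotics}\label{sec:asy}

In this section $D\ge D_*$ is fixed, and $J$ is fixed and sufficiently large in terms of the model, $D$ and $p_0$.

\subsection{Consistency}

The first result measures the error by the information that the observed path has collected. It allows a fixed horizon and does not use ergodicity.

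\begin{theorem}\label{thm:cons}
Assume (A1)--(A3). For every $a>0$, the following event is overwhelming under $\PP_{\theta_0}$:
\[
\sum_{k=0}^{N-1}1\wedge(\tilde\theta_N-\theta_0)^\top\Gamma_h(X_{t_k})(\tilde\theta_N-\theta_0)\le h^{-a}.
\]
\end{theorem}

\subsection{Asymptotic normality}

Let $C_N=N\int_{\cB_h}Q(x;\theta_0)\,\nu_0(dx)$.

\begin{theorem}\label{thm:clt}
Assume (A1)--(A5). Then $cI_N\le C_N\le CI_N$ and, under $\PP_{\theta_0}$,
\[
C_N^{1/2}(\hat\theta_N-\theta_0)\xrightarrow{d}\mathcal N(0,I),\qquad C_N^{-1/2}\hat C_NC_N^{-1/2}\xrightarrow{\PP}I .
\]
\end{theorem}

By Lemma \ref{lem:crude}, $\hat\theta_N$ is consistent. The Wald statistic $(\hat\theta_N-\theta_0)^\top\hat C_N(\hat\theta_N-\theta_0)$ is asymptotically chi-squared, so confidence regions can be built without knowing the rates. The theorem also covers boundary points at which the noise loses rank.

\subsection{Optimality of the rate}

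Let $\PP^N_\theta$ be the law of the sample.

\begin{theorem}\label{thm:low}
Assume (A1)--(A3). There are $n$ and $C$ such that, whenever $\theta_0+\delta\in\Theta$,
\[
d_{\rm TV}(\PP^N_{\theta_0},\PP^N_{\theta_0+\delta})\le C\Big(h+\sum_{k=0}^{N+n}\E_{\theta_0}\big[1\wedge\delta^\top\Gamma_h(X_{t_k})\delta\big]\Big)^{1/3}.
\]
If (A4) also holds, there is $c_0>0$ with the following property. For $\delta^\top I_N\delta\le c_0$, every estimator $\check\theta$ and every vector $v$ satisfy
\[
\max_{\theta\in\{\theta_0,\theta_0+\delta\}}\PP_\theta\Big(|v^\top(\check\theta-\theta)|\ge\tfrac12|v^\top\delta|\Big)\ge\tfrac13 .
\]
\end{theorem}

If $\theta_0$ is interior and $Nh\to\infty$, we can take $\delta$ proportional to $I_N^{-1}v$. No estimator of $v^\top\theta$ then has local error of smaller order than $(v^\top I_N^{-1}v)^{1/2}$, which is the order attained in Theorem \ref{thm:clt}. This is the meaning of rate optimality in this paper.

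\section{Rates for the Lorenz system}\label{sec:lor}

\begin{theorem}\label{thm:lorenz}
Consider the stationary system \eqref{eq:lorenz} with true value $\sigma_3=0$ and all six parameters unknown. Let $h^{-1-\alpha_0}\le N\le h^{-p_0}$ for some $\alpha_0>0$. Then (A1)--(A5) hold, and
\[
I_N\asymp N\,\mathrm{diag}\big(h,\ h,\ h^{-1}\log(1/h),\ 1,\ 1,\ h^{-5}\big).
\]
Consequently $\hat\theta_N$, with $D$ and $J$ as in Section \ref{sec:asy}, is asymptotically normal with the following optimal rates.
\begin{center}
\begin{tabular}{lcccc}
\toprule
Parameter&$p,\ r$&$c$&$\sigma_1^2,\ \sigma_2^2$&$\sigma_3^2$\\ \midrule
Rate&$1/\sqrt{Nh}$&$\sqrt{h/(N\log(1/h))}$&$1/\sqrt N$&$h^{5/2}/\sqrt N$\\ \bottomrule
\end{tabular}
\end{center}
\end{theorem}

With a full-rank coupling, a drift parameter of the smooth coordinate has rate $\sqrt{h/N}$ \citep{GY}. The extra logarithm appears because every dyadic distance from the axis $x_1=x_2=0$, between $\sqrt h$ and $1$, contributes the same order of information on $c$. The information on $\sigma_3^2$ comes mainly from distances of order $\sqrt h$, where the transitions are not approximately Gaussian.

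\section{Conclusion}

For polynomial SDEs with an affine generator, a uniform H\"ormander condition is the only nondegeneracy needed to determine the order of the information in a high-frequency sample. That order is given by the scaled brackets, and finitely many conditional moments retain it. Under (A3)--(A5), one explicit estimator is therefore rate-optimal for elliptic models, for chains of any length, and for models with singular bracket structure.

There are three main limitations. First, we prove optimality of the rate and not of the asymptotic variance. Second, the degree $D_*$ comes from a dimension count and is far too large for direct use. The proofs of Theorems \ref{thm:cons} and \ref{thm:clt} need it only for the middle inequality of \eqref{eq:main} and its linearization \eqref{eq:lin}, so any smaller degree satisfying these two works as well. We have not determined such degrees, and we report no simulations. Third, all coordinates are observed without error.

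\clearpage
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

\section*{Supplementary Material}

Section \ref{S:proofs} contains the proofs. Section \ref{S:tools} states the standard tools (T1)--(T5) and proves a martingale lemma.

\section{Proofs}\label{S:proofs}

We first collect some facts in the setting of Section \ref{sec:aux}. By the choice of $\eta$, the coefficients of $hV_0$, $\sqrt hV_i$ and $hL_\theta$, expanded around $x$, are $O(\eps)$. Each of these operators raises degrees by at most $2\chi$. A term with more than $D$ factors $\partial_s$ annihilates $\cP_D$, so
\begin{equation}\label{eq:long}
[Y_wf]\le C\eps^{(|w|-D)_+}[f],\qquad f\in\cP_D .
\end{equation}
The spatial Stratonovich fields of $\xi$ have $C^k$ norms $O(\eps)$ for every $k$. Hence the right side of \eqref{eq:long} also bounds the corresponding localized derivatives of $f$, for bounded $s$ and $|y-x|\le2$. By the Burkholder inequality, $\xi$ leaves the unit ball around $x$ within a bounded time only with probability $O(h^\infty)$.

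Assumption (A2) gives $M\ge ch^{2\ell_0-1+q_0\eta}I\ge c\eps^{2\ell}I$. A bracket of length $k$ is $O(\eps^k)$ at $x$, and those of length at most $\ell$ appear in $M$. Therefore
\begin{equation}\label{eq:br}
|M^{-1/2}|\le C\eps^{-\ell},\qquad|M^{-1/2}U(x)|\le C_U\quad\text{for every }U\in\cG .
\end{equation}
By the Jacobi identity, the commutator of two brackets is an integer combination of brackets.

For an orthonormal basis $v_1,\dots,v_d$ of $\R^d$, define the frame
\[
E_0=Y_0,\qquad E_j=\sum_{U\in\cG_\ell}\big(U(x)^\top M^{-1/2}v_j\big)\,U,\quad 1\le j\le d .
\]
The coefficients are constants bounded by one, and $E_j(x)=M^{1/2}v_j$. We use the standard basis unless we say otherwise.

\subsection{Proof of Lemma \ref{lem:crude}}

At every point, $\partial_j=\sum_{U\in\cG_\ell}(M_h^{-1}U)_j\,U$. By (A2), these coefficient functions and their first derivatives are at most $Ch^{-b}(1+|x|)^b$. Substituting this expression into $A_\delta$ gives the first claim.

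The fields in $\cG_\ell$ and their first derivatives are at most $C\sqrt h(1+|x|)^b$. Hence $\|A_\delta\|_x^2\ge ch(1+|x|)^{-b}|l_\delta(x)|^2$, where $l_\delta$ is the vector of coefficients of $L_{\theta_0+\delta}-L_{\theta_0}$. For $\delta\ne0$ this is a nonzero polynomial, and $\nu_0$ has a density by H\"ormander's theorem. Integration gives the second claim.\qed

\subsection{Proofs of Lemmas \ref{lem:norm} and \ref{lem:coord} and of Proposition \ref{prop:drift}}

\begin{proof}[Proof of Lemma \ref{lem:norm}]
The matrix with columns $E_0,\dots,E_d$ has bounded derivatives at $o$. By \eqref{eq:br}, its inverse at $o$ is $O(\eps^{-\ell})$. The derivatives of order $i$ of the inverse are thus $O(\eps^{-\ell(i+1)})$ at $o$.

Use this inverse to express the coordinate derivatives in the frame. A derivative of order $k$ becomes a sum of products of at most $k$ frame fields. Each coefficient is a product of $k$ entries of the inverse, carrying fewer than $k$ derivatives in total, so it is $O(\eps^{-2\ell k})$. A product of at most $k$ frame fields is a bounded combination of the $Y_w$ with $|w|\le\ell k\le n_D$. Together with \eqref{eq:long}, this proves (1).

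By (1) and \eqref{eq:long},
\begin{equation}\label{eq:tail}
[Y_wf]\le C\eps\|f\|\qquad\text{for each word with }|w|>n_D .
\end{equation}
So $|Y_wf(o)|\le C_w\|f\|$ for every word. This and the Leibniz rule give (2).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:coord}]
Fix a unit vector $v$ and choose the frame with $v_d=v$. For a multi-index $\kappa$, write $E^\kappa=E_d^{\kappa_d}\cdots E_1^{\kappa_1}E_0^{\kappa_0}$.

\emph{Step 1.} Consider a product of $k$ factors, each a bounded constant combination of $Y_0$ and brackets of bounded length. We claim that, as a functional at $o$, it is a bounded combination of the $E^\kappa$ with $|\kappa|\le k$.

We use induction on $k$. Exchanging two adjacent factors changes the product by a product of $k-1$ factors of the same type, so factors may be reordered freely. The leftmost factor enters only through its value at $o$. By \eqref{eq:br}, it may be replaced by a bounded constant combination of $E_0,\dots,E_d$. Bring each factor to the left in turn, replace it, and finally sort the frame fields. This proves the claim. In particular,
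\begin{equation}\label{eq:pbw}
\|f\|\le C\max_{|\kappa|\le n_D}|E^\kappa f(o)|,\qquad f\in\cP_D .
\end{equation}

\emph{Step 2.} There are $\binom{n_D+d}{d}$ multi-indices with $|\kappa|\le n_D$ and $\kappa_d=0$, while $\dim\cP_D=\binom{D+d+1}{d+1}$. Since $n_D$ is linear in $D$, the dimension is the larger number for some $D=D(d,\ell)$. Hence there is $f\in\cP_D$ with $\|f\|=1$ and $E^\kappa f(o)=0$ for all these $\kappa$.

By \eqref{eq:pbw}, $|E^\kappa f(o)|\ge c$ for some $|\kappa|\le n_D$, and necessarily $\kappa_d\ge1$. Write $E^\kappa f=E_dg$ by splitting off the leftmost factor. Then $g\in\cP_{D_0}$ with $D_0=D+2\chi\ell n_D$. Lemma \ref{lem:norm} gives $\|g\|\le C$, and $|v^\top M^{1/2}\nabla_yg(o)|=|E_dg(o)|\ge c$.

\emph{Step 3.} The set $\{M^{1/2}\nabla_yg(o):g\in\cP_{D_0},\ \|g\|\le C\}$ is compact, convex and symmetric. By Step 2, its support function is at least $c$ in every unit direction. It therefore contains the ball of radius $c$. Rescaling and subtracting constants gives $g_1,\dots,g_d$.
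\end{proof}

Let $A$ be a spatial operator of order at most two with $A1=0$. At $x$ it has a unique expansion
\begin{equation}\label{eq:basis}
A=\sum_{i=1}^dc_iE_i+\sum_{1\le i\le j\le d}c_{ij}E_iE_j .
\end{equation}
Since $g_j(o)=0$ and $E_ig_j(o)=1_{i=j}$, we have $A(g_ig_j)(o)=(1+1_{i=j})c_{ij}$. Moreover, $Ag_i(o)-c_i$ is a bounded combination of the $c_{jk}$. So \emph{the coefficients in \eqref{eq:basis} are bounded linear combinations of the numbers $Ag_i(o)$ and $A(g_ig_j)(o)$}. With $D_1=2D_0$, it follows that
\begin{equation}\label{eq:point}
\|A_\delta\|_x\le C\rho_{D_1}(\delta).
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:drift}]
Here $c_{ij}=0$ and $(c_i)_i=hM^{-1/2}G(x)$, which gives the upper bound on $\|A_\delta\|_x$. Conversely, $|c_i|=|A_\delta g_i(o)|\le C\|A_\delta\|_x$, because $Ug_i(o)$ and $UU'g_i(o)$ are bounded.
\end{proof}

We also need a crude lower bound, which will absorb remainders. By (A1), the largest polynomial coefficient of $A_\delta$, expanded around the origin, is at least $ch|\delta|$. Recentring at $x$ loses at most a factor $C(1+|x|)^{2\chi}\le C/\eps$. So $[A_\delta f]\ge c\eps^5|\delta|$ for some monomial $f$ in $y-x$ of degree one or two. As $A_\delta f\in\cP_{2\chi}$, Lemma \ref{lem:norm} gives
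\begin{equation}\label{eq:rholow}
\rho_D(\delta)\ge c\,\eps^{b_1}|\delta|\quad\text{for }D\ge2,\qquad b_1=4\ell\chi+5 .
\end{equation}

\subsection{Proofs of the moment bounds}

\begin{proof}[Proof of Lemma \ref{lem:mom}]
(1) Let $\mathcal I_w(s)$ be the iterated Stratonovich integrals of the rescaled Wiener process, with $W^0_s=s$. Apply (T1), and bound the remainder by the localized form of \eqref{eq:long} as in \eqref{eq:tail}. This gives
\[
f(s,\xi_s)=\sum_{|w|\le n_D}Y_wf(o)\,\mathcal I_w(s)+O_{L^q}(\eps\|f\|),
\]
and the upper bound follows.

For the lower bound, it suffices to show that $(a_w)\mapsto\sum_j\E|\sum_wa_w\mathcal I_w(s_j)|$ is a norm, since it is defined on a finite-dimensional space independent of $h$, $x$ and $\theta$. By Brownian scaling and symmetry, $\E(\sum_wa_w\mathcal I_w(s))^2$ is a polynomial in $s$ of degree at most $2n_D$. If it vanishes at all $s_j$, the process $\sum_wa_w\mathcal I_w$ vanishes identically. Uniqueness of the semimartingale decomposition, with induction on the word length, then gives $a_w=0$ for all $w$.

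(2) Put $k=2\ell D$ and $\tilde f=\sum_{j\le k}(1-s)^j(hL_\theta)^jf/j!$. Then $[\cH_\theta\tilde f]\le C\eps^{k+1}[f]$, so for $s\le1$
\[
\tilde f(s,\xi_s)=\E[f(\xi_1)\mid\cF_s]+O_{L^2}(\eps^{k+1}[f]).
\]
Part (1), with times in $[0,1]$, yields $\|\tilde f\|\le C\|f(\xi_1)\|_{L^2}+C\eps^{k+1}[f]$. On the other hand, $[\tilde f-f]\le C\eps[f]$. Applying Lemma \ref{lem:norm}(1) to the derivatives of $\tilde f$ of order at most $D$ therefore gives $[f]\le C\eps^{-k}\|\tilde f\|$. The term $\eps^{k+1}[f]$ can thus be absorbed. The claims follow, the last one by part (1).
\end{proof}

By Dynkin's formula, $\cT_\theta f(x)=\E f(\xi_1)+O(\eps^{J+1}[f])$ for time-independent $f\in\cP_{2D}$. With Lemma \ref{lem:mom}(2), this shows that for $J\ge4\ell D$
\begin{equation}\label{eq:Omega}
c\,\eps^{4\ell D}I\le\Omega(x;\theta)\le CI\qquad\text{on }2\cB_h\times\Theta .
\end{equation}
We call an error \emph{negligible} if it is $O(\eps^{J-b})$ with $b$ independent of $J$. The vector $\Omega^{-1/2}(\phi_x(\xi_1)-\mu)$ has bounded moments of all orders. Its mean is $0$ and its covariance is $I$, up to negligible errors.

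The next lemma turns pointwise bounds into operator bounds.

\begin{lemma}\label{lem:op}
Let $R:\cP_D\to\cP_{D'}$ be linear, with operator norm $\|R\|$, and let $n\ge2n_{D'}$. Let $\Xi\ge0$ be a function that vanishes for $|y-x|>1$. Suppose that
\[
|Rf(j,y)|\le\Xi(y)\,|q_f(j,y)|^{1/2}\qquad\text{for }|y-x|\le1,\ j=0,\dots,n,
\]
where $q_f$ is a polynomial of bounded degree with $\|q_f\|\le C\|f\|^2$. Then
\[
\|R\|^2\le C\bar P(\Xi^2)(x),\qquad 1\wedge\|R\|^2\le C\bar P(1\wedge\Xi^2)(x).
\]
\end{lemma}
\begin{proof}
For $t\in\{1,\infty\}$, let $\mathcal E_j$ be the event that $\xi$ stays in the unit ball around $x$ up to time $n$ and that $\Xi(\xi_j)\le t$. Lemma \ref{lem:mom}(1) and the Cauchy--Schwarz inequality give
\[
\|Rf\|\le C\sum_{j\le n}\Big(\E[\Xi(\xi_j)^2;\mathcal E_j]^{1/2}\|f\|+\PP(\mathcal E_j^c)^{1/2}\|Rf\|\Big).
\]
On $\mathcal E_j$ we have $\xi_j=X_{jh}$. For $t=\infty$, $\PP(\mathcal E_j^c)=O(h^\infty)$ and the last term is absorbed. For $t=1$ it is absorbed when $\bar P(1\wedge\Xi^2)(x)$ is below a small constant. Otherwise the second claim is trivial.
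\end{proof}

Apply the lemma with $R=A_\delta$, with $\Xi(y)=\|A_\delta\|_y$ on the unit ball, and with $q_f=\sum_U(Uf)^2+\sum_{U,U'}(UU'f)^2$. For every degree $D'$ and all large $n$, we obtain
\begin{equation}\label{eq:rhoG}
\rho_{D'}(\delta)^2\le C\,\bar P\big(\delta^\top\Gamma_h(\cdot\,;\theta)\delta\big)(x),\qquad1\wedge\rho_{D'}(\delta)^2\le C\,\bar P\sG(x).
\end{equation}

Define $S_{k,\theta}f(s,y)=\sum_{j\le k}(hL_\theta)^jf(s+1,y)/j!$. Since $\partial_s$ commutes with $L_\theta$, the binomial formula gives
\begin{equation}\label{eq:S}
S_{k,\theta}f=\sum_{j\le k+D}\frac{\cH_\theta^jf}{j!}+r_\theta,\qquad[r_\theta]\le C\eps^{k+1}[f],\qquad f\in\cP_D .
\end{equation}
The remainder involves only powers $(hL_\theta)^j$ with $j>k$. Its derivatives in $\theta$ therefore obey the same bound on bounded sets. In particular, \eqref{eq:S} gives $\|S_{k,\theta}f\|\le C\|f\|+C\eps^{k+1}[f]$.

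\begin{lemma}\label{lem:smooth}
Regard $\Delta$ as a function of $\delta$, and put $B(\delta)=\Omega(x;\theta)^{1/2}\Omega(x;\theta+\delta)^{-1}\Omega(x;\theta)^{1/2}$. For large $J$ there is a degree $D'$ such that, with $\rho=\rho_{D'}$,
\[
|\partial_{\delta_1}\Delta(\delta)|\le C\rho(\delta_1),\qquad|\partial_{\delta_1}\partial_{\delta_2}\Delta(\delta)|\le C\rho(\delta_1)\rho(\delta_2),\qquad|B(\delta)-I|\le C\rho(\delta)
\]
for all directions $\delta_1,\delta_2$, whenever $\theta+\delta\in\Theta$ and $\rho(\delta)\le c$.
\end{lemma}
\begin{proof}
Let $f\in\cP_{2D}$ be time-independent with $\|f(\xi_1)\|_{L^2}\le C$, and let $\tilde f$ be its extension from Lemma \ref{lem:mom}(2). Then $\cT_{\theta+\delta}f(x)=S_{J,\theta+\delta}\tilde f(o)$. Insert $\cH_{\theta+\delta}=\cH_\theta+A_\delta$ into \eqref{eq:S}. The operator $\cH_\theta$ is bounded by Lemma \ref{lem:norm}, and each factor $A_\delta$ costs $C\rho(\delta)$. For $J\ge4\ell D+2b_1$, the remainder is controlled by \eqref{eq:rholow}. Hence the first two derivatives of $\delta\mapsto\cT_{\theta+\delta}f(x)$ are bounded by $C\rho(\delta_1)$ and $C\rho(\delta_1)\rho(\delta_2)$.

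Apply this to the entries of the vector $\mathbf f=\Omega(x;\theta)^{-1/2}(\phi_x-\mu(x;\theta))$ and of the matrix $\mathbf f\mathbf f^\top$. It remains to note that $\Delta=\cT_{\theta+\delta}\mathbf f(x)$ and $B^{-1}=\cT_{\theta+\delta}(\mathbf f\mathbf f^\top)(x)-\Delta\Delta^\top$.
\end{proof}

\subsection{Proof of the score bound}

\begin{proof}[Proof of Proposition \ref{prop:score}]
In this proof the fields and the operator $A=A_\delta$ are the localized ones. They agree with the original ones near $x$. Let $\Phi_s$ be the stochastic flow of $\xi$. For an operator $R$, define its pullback $R^s$ by $R^s(f\circ\Phi_s)=(Rf)\circ\Phi_s$. We write $\cD$ for the Malliavin derivative, $\cD^*$ for its adjoint, and $\|\cdot\|_{k,q}$ for the Sobolev norms on Wiener space.

\emph{Step 1: pullbacks.} Let $R$ have order at most two and coefficients with all $C^k$ norms $O(\beta)$. Let $\lambda$ be a linear functional of finitely many derivatives of the coefficients at $x$, with norm at most $C\eps^{-b}$. Write $\ad_w$ for the iterated commutator with the fields of the word $w$. Iterating (T2) gives
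\[
\lambda(R^s)=\sum_{|w|\le j}\lambda(\ad_wR)\,\mathcal I_w(s)+\text{remainder}.
\]
The remainder consists of iterated It\^o integrals of $\lambda((\ad_wR)^u)$ with $|w|\in\{j+1,j+2\}$. Each commutator gains a factor $\eps$. The derivatives of the flow and the inverse of its Jacobian have bounded Sobolev norms by (T2). Hence, for $s\le1$,
\begin{equation}\label{eq:casc}
\|\lambda(R^s)\|_{k,q}\le C\max_{|w|\le j}|\lambda(\ad_wR)|+C\eps^{j+1-b}\beta .
\end{equation}
Take $j$ large. By \eqref{eq:br}, for every $U\in\cG$ and $1\le i\le d$,
\begin{equation}\label{eq:pull}
M^{-1/2}U^s(x)\ \text{ and }\ M^{-1/2}[E_i,U^s](x)\ \text{ are bounded in every norm }\|\cdot\|_{k,q}.
\end{equation}

Next let $c_i(s)$ and $c_{ij}(s)$ be the coefficients of $A^s$ in \eqref{eq:basis}. Apply \eqref{eq:casc} with $\beta=|\delta|$ and $\lambda(R)=Rg(o)$, where $g$ is one of the $g_i$ or $g_ig_j$. The number $(\ad_wA)g(o)$ is a signed sum of terms $Y_{w'}AY_{w''}g(o)$. So it is at most $C\rho_{D_2}(\delta)$ for a suitable $D_2$. By \eqref{eq:rholow}, the last term of \eqref{eq:casc} obeys the same bound when $j\geq b+b_1$. Thus
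\begin{equation}\label{eq:coef}
\|c_i(s)\|_{k,q}+\|c_{ij}(s)\|_{k,q}\le C\rho_{D_2}(\delta).
\end{equation}

\emph{Step 2: nondegeneracy.} Put
\[
\mathcal C(y)=\sum_{i=1}^m\int_0^1Y_i^s(y)Y_i^s(y)^\top ds,\qquad\mathcal C_0=M^{-1/2}\mathcal C(x)M^{-1/2}.
\]
For a unit vector $v$, the processes $z_U(s)=v^\top M^{-1/2}U^s(x)$ satisfy
\[
dz_U=\sum_{i\ge1}z_{[Y_i,U]}\,dW^i+\Big(z_{[Y_0,U]}+\tfrac12\sum_{i\ge1}z_{[Y_i,[Y_i,U]]}\Big)ds .
\]
By \eqref{eq:pull} and Kolmogorov's criterion, their $C^{1/3}$ norms have bounded moments.

Suppose that $v^\top\mathcal C_0v\le t$. Outside an event of probability $C_qt^q$, interpolation between $L^2$ and $C^{1/3}$ bounds each $\sup|z_{Y_i}|$ by a positive power of $t$. Repeated use of (T3) gives such a bound for every $U\in\cG_\ell$. For small $t$ this contradicts $\sum_{U\in\cG_\ell}z_U(0)^2=1$. So $\PP(v^\top\mathcal C_0v\le t)\le C_qt^q$ for all $q$, uniformly in $h,x,\theta,v$. By (T3) and \eqref{eq:pull}, $\mathcal C_0^{-1}$ is bounded in every Sobolev norm.

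\emph{Step 3: integration by parts.} Define $k_j(y)\in L^2([0,1];\R^m)$ by
\[
k_j(y)^i(s)=Y_i^s(y)^\top\mathcal C(y)^{-1}E_j(y),
\]
and let $\Psi(y)=\varphi(\Phi_1(y))$. Since $\cD^i_s\Phi_1=(\nabla\Phi_1)Y_i^s$, we have $E_j\Psi=\langle\cD\Psi,k_j\rangle$ near $x$. Differentiating once more,
\[
E_iE_j\Psi=\langle\cD E_i\Psi,k_j\rangle+\langle\cD\Psi,E_ik_j\rangle .
\]
The formula for $k_j$ is unchanged when all the vectors $Y_i^s(y)$ and $E_j(y)$ are multiplied by one invertible matrix. At $y=x+tE_i(x)$, use the matrix $M^{-1/2}(I-t\nabla E_i(x))$, where $\nabla E_i$ is the Jacobian. For any field $U$, the transformed vector has derivative $M^{-1/2}[E_i,U](x)$ at $t=0$. So $k_j(x)$ and $E_ik_j(x)$ are built from $\mathcal C_0^{-1}$ and the quantities \eqref{eq:pull} by bounded combinations, products and time integrals. They are bounded in every Sobolev norm. For a smooth random variable $\vartheta$, duality gives, at $x$,
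\[
\E[\vartheta E_j\Psi]=\E[\Psi\,\cD^*(\vartheta k_j)],\qquad
\E[\vartheta E_iE_j\Psi]=\E\big[\Psi\big\{\cD^*(\cD^*(\vartheta k_j)k_i)+\cD^*(\vartheta E_ik_j)\big\}\big].
\]
By (T3), both weights have $L^2$ norm at most $C\|\vartheta\|_{2,4}$.

\emph{Step 4: conclusion.} Let $\mathcal S^u_s$ be the semigroup of $\xi$ under $\theta+u\delta$. Duhamel's formula reads $\mathcal S_1^u\varphi-\mathcal S_1^0\varphi=u\int_0^1\mathcal S_s^uA\mathcal S^0_{1-s}\varphi\,ds$. It shows first that the semigroup is continuous in $u$ on smooth functions, and then that the derivative at $0$ is $\int_0^1\mathcal S^0_sA\mathcal S^0_{1-s}\varphi(x)\,ds$.

Now $(\mathcal S^0_{1-s}\varphi)\circ\Phi_s=\E[\Psi\mid\cF_s]$, and $A^s$ is $\cF_s$-measurable. So the derivative equals
\[
\int_0^1\E[A^s\Psi(x)]\,ds=\int_0^1\E\Big[\sum_ic_i(s)E_i\Psi(x)+\sum_{i\le j}c_{ij}(s)E_iE_j\Psi(x)\Big]ds .
\]
Step 3 and \eqref{eq:coef} finish the proof.
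\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Let $x\in\cB_h$, so that the unit ball around $x$ lies in $2\cB_h$. Let $H$ be the Hellinger distance between the laws of $\xi_1$ under $\theta$ and $\theta'$. Then $|H-\sH(x)^{1/2}|=O(h^\infty)$.

\medskip\noindent\emph{First inequality.} Put $\theta_u=\theta+u\delta$ for $u\in[0,1]$, and let $\|\cdot\|_u$ be the norm of Section \ref{sec:aux} at $\theta_u$. Let $f\in\cP_{D_2+2\chi}$. By Lemma \ref{lem:mom}(1), $\|f\|_u^2\asymp\sum_{j\le n'}\E_{\theta_u}f(j,\xi_j)^2$ for a fixed $n'$. For a large fixed $k$, Dynkin's formula and Lemma \ref{lem:norm}(1) give
\[
\E_{\theta_u}f(j,\xi_j)^2=\sum_{i\le k}\frac{j^i}{i!}(\cH_\theta+uA_\delta)^i(f^2)(o)+O(\eps\|f\|_0^2).
\]
Let $D_3$ exceed all degrees in this formula, and put $\rho=\rho_{D_3}(\delta)$, computed at $\theta$. If $\rho\le1$, the right side differs from its value at $u=0$ by at most $C(\rho+\eps)\|f\|_0^2$. So if $\rho$ is below a small constant, then $\|f\|_u\asymp\|f\|_0$ uniformly in $u$. In that case Proposition \ref{prop:score}, applied at $\theta_u$, gives weights with $\|\Pi_u\|_{L^2}\le C\rho$.

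Let $\varphi_\tau$ be the centred Gaussian density with covariance $\tau I$, and put $\pi_u(z)=\E_{\theta_u}\varphi_\tau(z-\xi_1)$. By the Cauchy--Schwarz inequality, $(\partial_u\pi_u)^2/\pi_u\le\E_{\theta_u}[\varphi_\tau(z-\xi_1)\Pi_u^2]$. Integrating in $z$ and $u$ gives $\int(\sqrt{\pi_1}-\sqrt{\pi_0})^2\le C\rho^2$. The Hellinger distance is weakly lower semicontinuous, so letting $\tau\to0$ gives $H\le C\rho$.

As $H^2\le2$, we have $H^2\le C(1\wedge\rho^2)$ in all cases. Now apply \eqref{eq:rhoG}.

\medskip\noindent\emph{Second inequality.} Set
\[
k_0=2\ell D_1+b_1,\qquad k_1=k_0+D_1,\qquad D_*=D_1+2\chi k_0k_1 .
\]
Let $D\ge D_*$ and $J\ge4\ell D$, and consider $R=S_{J,\theta'}-S_{J,\theta}$ on $\cP_D$. Write $f(j+1,\cdot)$ as a constant plus $v^\top\phi_y$. Then
\[
|Rf(j,y)|=|v^\top(\mu(y;\theta')-\mu(y;\theta))|\le|\Delta(y)|\,\big(v^\top\Omega(y;\theta)v\big)^{1/2}\le|\Delta(y)|\,q_f(j,y)^{1/2},
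\]
where $q_f=S_{J,\theta}(f^2)$. By \eqref{eq:S} and Lemma \ref{lem:norm}, $\|q_f\|\le C\|f\|^2$. Lemma \ref{lem:op} gives
\begin{equation}\label{eq:R}
1\wedge\|R\|^2\le C\,\bar P\big(\sK\,1_{2\cB_h}\big)(x).
\end{equation}

Suppose that $\|R\|\le1$. Let $g\in\cP_{D_1}$ with $\|g\|\le1$, so that $\eps^{k_0}[g]\le C\eps^{b_1}$. Write $S=S_{k_0,\theta}$ and $S'=S_{k_0,\theta'}$. For $f\in\cP_D$ we have
\[
\|Sf\|\le C\|f\|+C\eps^{k_0+1}[f],\qquad\|(S'-S)f\|\le C\|R\|\|f\|+C\eps^{k_0+1}|\delta|[f].
\]
For $j\le k_1$, the polynomials $S'^jg$ and $e_j=(S'^j-S^j)g$ lie in $\cP_D$. They satisfy $[S'^jg]\le C[g]$ and $[e_j]\le C|\delta|[g]$. Since $e_{j+1}=Se_j+(S'-S)S'^jg$, induction yields
\begin{equation}\label{eq:ej}
\|S'^jg\|\le C,\qquad\|e_j\|\le C\|R\|+C\eps^{b_1+1}|\delta| .
\end{equation}

Choose numbers $a_0,\dots,a_{k_1}$ such that $\sum_ja_j\pi(j)=\pi'(0)$ for all polynomials $\pi$ of degree at most $k_1$. Up to powers of $hL_\theta$ above $k_0$, we have $S^jg=\sum_{i\le k_0}(jhL_\theta)^ig(s+j,y)/i!$. This is a polynomial in $j$ of degree at most $k_1$, and its derivative at $0$ is $\cH_\theta g$. So $\sum_ja_jS^jg-\cH_\theta g$ contains only powers of $hL_\theta$ above $k_0$. Subtracting this from the same expression at $\theta'$ gives
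\[
\Big[A_\delta g-\sum_ja_je_j\Big]\le C\eps^{k_0+1}|\delta|[g]\le C\eps^{b_1+1}|\delta| .
\]
With \eqref{eq:ej} and \eqref{eq:rholow}, we get $\rho_{D_1}(\delta)\le C\|R\|+C\eps\rho_{D_1}(\delta)$, and hence $\rho_{D_1}(\delta)\le C\|R\|$. By \eqref{eq:point}, $\sG(x)\le C(1\wedge\|R\|^2)$, and this also holds trivially when $\|R\|>1$. Now \eqref{eq:R} proves the second inequality.

This argument used $\theta'$ only algebraically, so it applies to all bounded $\delta$. Replace $\delta$ by $t\delta$, divide by $t^2$ and let $t\to0$. This gives
\begin{equation}\label{eq:lin}
\Gamma_h(x;\theta)\le C\,\bar P\big(Q(\cdot\,;\theta)1_{2\cB_h}\big)(x),\qquad x\in\cB_h .
\end{equation}

\medskip\noindent\emph{Third inequality.} Let $\E$ and $\E'$ denote expectations of functions of $\xi_1$ under $\theta$ and $\theta'$. The Cauchy--Schwarz inequality gives
\[
|\E'f-\E f|\le H\,(2\E f^2+2\E'f^2)^{1/2}.
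\]
Let $f\in\cP_D$ be time-independent. Apply this bound to $f^2$, and use Lemma \ref{lem:mom}(2) at both parameters. We obtain $|\E'f^2-\E f^2|\le CH(\E f^2+\E'f^2)$. If $H$ is below a small constant, then $\E'f^2\le2\E f^2$, and so $|\E'f-\E f|\le CH(\E f^2)^{1/2}$.

Taking for $f$ the entries of $\Omega(x;\theta)^{-1/2}(\phi_x-\mu(x;\theta))$ gives $|\Delta(x)|\le CH$ up to a negligible error. If $H$ is not small, the inequality follows from $\sK\le1$.\qed

\subsection{Proof of consistency}

Let $X_k^\circ$ be the value $\xi_1$ of the localized process started from $X_{t_{k-1}}$ and driven by the increments of $W$ on $[t_{k-1},t_k]$. The event that $X_{t_{k-1}}\in\cB_h$ and $X_k^\circ=X_{t_k}$ for all $k\le N$ is overwhelming. Below, terms with $X_{t_{k-1}}\notin\cB_h$ are set to zero.

Form $\Omega(X_{t_{k-1}};\theta_0)^{-1/2}Z_k(\theta_0)$ with $X_k^\circ$ in place of $X_{t_k}$. Standardize it to have conditional mean $0$ and conditional covariance $I$ given $\cF_{t_{k-1}}$, and call the result $\zeta_k$. By the discussion after \eqref{eq:Omega}, the standardization is a negligible change. Moreover $|\zeta_k|\le Ch^{-b}$, and all conditional moments of $\zeta_k$ are bounded.

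\begin{proof}[Proof of Theorem \ref{thm:cons}]
Fix $\theta_0+\delta\in\Theta$. Let $\Delta_k$ and $B_k$ be the quantities of Lemma \ref{lem:smooth} at $x=X_{t_{k-1}}$ and $\theta=\theta_0$. On the above event, and uniformly in $\delta$, we have $\mathcal L(\theta_0+\delta)-\mathcal L(\theta_0)=\sum_kl_k+o(1)$, where
\[
l_k=-\log\det B_k+(\zeta_k-\Delta_k)^\top B_k(\zeta_k-\Delta_k)-|\zeta_k|^2 .
\]
If $\lambda_i$ are the eigenvalues of $B_k$, the conditional mean of $l_k$ is
\[
\kappa_k=\sum_i(\lambda_i-1-\log\lambda_i)+\Delta_k^\top B_k\Delta_k\ \ge\ c\,\sK(X_{t_{k-1}}).
\]
The inequality holds because either some $\lambda_i<1/2$ or $B_k\ge I/2$. We also have $|B_k-I|^2+|B_k\Delta_k|^2\le C\kappa_k(1+\kappa_k)$. Hence the conditional $L^q$ norm of $l_k-\kappa_k$ is at most $C_q\sqrt{\kappa_k(1+\kappa_k)}$.

We now damp the terms with large mean. By \eqref{eq:Omega}, $l_k\ge-\Upsilon_k$ with $\Upsilon_k=C\log(1/h)+|\zeta_k|^2$. Put $\Lambda=h^{-a/4}$ and $\tau_k=1\wedge(\Lambda/\kappa_k)$, and define
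\[
l_k'=\tau_kl_k-(1-\tau_k)\Upsilon_k\le l_k .
\]
Its conditional mean $\kappa_k'$ equals $\kappa_k$ if $\kappa_k\le\Lambda$, and lies in $[\Lambda/2,\Lambda]$ otherwise. In both cases its conditional central moment of order $q\ge2$ is at most $C_q\Lambda^{q-1}\kappa_k'$. By Lemma \ref{lem:mart}, with overwhelming probability,
\[
\mathcal L(\theta_0+\delta)-\mathcal L(\theta_0)\ge c\sum_{k=0}^{N-1}\sK(X_{t_k})-2h^{-a/2}.
\]

Next apply Lemma \ref{lem:mart} with $\Lambda=1$ to the $[0,1]$-valued variables $P^{j-1}\sK(X_{t_k})$, whose conditional means are $P^j\sK(X_{t_{k-1}})$. Doing so for $j=1,\dots,n$ gives
\[
\sum_{k<N}\bar P\sK(X_{t_k})\le C\sum_{k<N}\sK(X_{t_k})+Ch^{-a/2}
\]
with overwhelming probability. The second inequality of \eqref{eq:main} then yields
\begin{equation}\label{eq:global}
\sum_{k=0}^{N-1}1\wedge\delta^\top\Gamma_h(X_{t_k})\delta\le C\big(\mathcal L(\theta_0+\delta)-\mathcal L(\theta_0)\big)+Ch^{-a/2}.
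\end{equation}

The exceptional probability is $O(h^\infty)$ uniformly in $\delta$. On our event, both sides of \eqref{eq:global} are Lipschitz in $\delta$ with constant $Ch^{-b}$, by \eqref{eq:Omega} and Lemma \ref{lem:crude}. A union bound over a net of polynomial size in $1/h$ makes \eqref{eq:global} simultaneous in $\delta$. Take $\delta=\tilde\theta_N-\theta_0$.
\end{proof}

\subsection{Proof of asymptotic normality}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
\emph{Step 1: comparison of $C_N$ and $I_N$.} Lemma \ref{lem:smooth} and \eqref{eq:rhoG} give $Q(\cdot\,;\theta_0)\le C\bar P\Gamma_h$ on $\cB_h$, so $C_N\le CI_N$. Integrating \eqref{eq:lin} gives $I_N\le CC_N+O(h^\infty)I$. The error comes from the complement of $\cB_h$, and it is absorbed by Lemma \ref{lem:crude}.

\emph{Step 2: laws of large numbers.} Put $\varrho_k^2=N^{-1}\bar P\gamma_h(X_{t_{k-1}})$. If $\delta=I_N^{-1/2}u$, then by \eqref{eq:rhoG}, at $x=X_{t_{k-1}}\in\cB_h$,
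\[
\delta^\top\Gamma_h\delta\le\varrho_k^2|u|^2,\qquad\rho(\delta)\le C\varrho_k|u| .
\]
Divide the indices into at most $Nh+1$ blocks of $\lceil1/h\rceil$ consecutive indices. By stationarity and the dual Doob inequality (T4), the sum of $\varrho_k^2$ over a block has second moment at most $C\Lambda_h/(Nh)^2$. Since $\Lambda_h\ge1$, Assumption (A5) gives $Nh\ge h^{-\alpha}$ and
\begin{equation}\label{eq:varrho}
\E\sum_k\varrho_k^2\le C,\qquad\E\sum_k\varrho_k^4\le Ch^\alpha,\qquad\E\sum_k\varrho_k^3\le Ch^{\alpha/2}.
\end{equation}
Let $f$ be an entry of $I_N^{-1/2}\Gamma_hI_N^{-1/2}1_{\cB_h}$ or of $I_N^{-1/2}QI_N^{-1/2}1_{\cB_h}$. Then $|f(X_{t_{k-1}})|\le C\varrho_k^2$ and $|f|\le Ch^{-b}$. In the variance of $\sum_kf(X_{t_{k-1}})$, pairs of blocks at distance at most $\log^2(1/h)$ contribute $O(h^\alpha\log^2(1/h))$. The other pairs contribute $O(h^\infty)$ by (A4) and (T4). With $G_N=I_N^{-1/2}C_NI_N^{-1/2}$, we conclude that
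\begin{equation}\label{eq:lln}
I_N^{-1/2}\sum_k\Gamma_h(X_{t_{k-1}})I_N^{-1/2}=I+o_\PP(1),\qquad I_N^{-1/2}\sum_kQ(X_{t_{k-1}};\theta_0)I_N^{-1/2}=G_N+o_\PP(1).
\end{equation}

\emph{Step 3: the initial estimator.} Let $\tilde u=I_N^{1/2}(\tilde\theta_N-\theta_0)$ and $a=\alpha/20$. With probability tending to one, $\sum_k\varrho_k^4\le h^{\alpha/2}$. On that event, the truncation in Theorem \ref{thm:cons} is inactive for $|u|\le h^{-\alpha/8}$. The truncated sum is nondecreasing along rays. So Theorem \ref{thm:cons} and \eqref{eq:lln} give $\frac12(|\tilde u|\wedge h^{-\alpha/8})^2\le h^{-a}$. Hence $|\tilde u|\le h^{-a}$ with probability tending to one.

\emph{Step 4: the Gauss--Newton step.} Regard $\Delta_k$ and $B_k$ as functions of $u$, and let $\dot\Delta_k$ be the Jacobian in $u$. Consider $u$ with $|u|\le h^{-a}$ and $\theta_0+I_N^{-1/2}u\in\Theta$. When $\varrho_k\le h^{\alpha/8}$, Lemma \ref{lem:smooth} gives
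\[
|\dot\Delta_k(u)|\le C\varrho_k,\qquad|\dot\Delta_k(u)-\dot\Delta_k(0)|\le C\varrho_k^2|u|,
\]
\[
|\Delta_k(u)-\dot\Delta_k(u)u|\le C\varrho_k^2|u|^2,\qquad|B_k(u)-I|\le C\varrho_k|u| .
\]
By \eqref{eq:varrho} and \eqref{eq:lln},
\[
\hat G_N:=I_N^{-1/2}\hat C_NI_N^{-1/2}=\sum_k(\dot\Delta_k^\top B_k\dot\Delta_k)(\tilde u)=G_N+o_\PP(1).
\]
Since $cI\le G_N\le CI$, this proves the claim about $\hat C_N$. For $\hat u=I_N^{1/2}(\hat\theta_N-\theta_0)$, definition \eqref{eq:est} gives
\[
\hat G_N\hat u=\sum_k(\dot\Delta_k^\top B_k)(\tilde u)\big(\zeta_k-\Delta_k(\tilde u)+\dot\Delta_k(\tilde u)\tilde u\big)+o_\PP(1)
=\sum_k(\dot\Delta_k^\top B_k)(\tilde u)\,\zeta_k+o_\PP(1).
\]
For fixed $u$, consider the martingale $\sum_k\big((\dot\Delta_k^\top B_k)(u)-\dot\Delta_k(0)^\top\big)\zeta_k$. Stop it before the predictable sum $\sum\varrho_k^4$ exceeds $h^{\alpha/2}$. By (T4), its $L^q$ norm is at most $C_qh^{\alpha/4-a}$ for every $q$. It is Lipschitz in $u$ with constant $Ch^{-b}$. A union bound over a net of polynomial size shows that it is $o_\PP(1)$ uniformly in $u$. Therefore
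\[
\hat G_N\hat u=\sum_k\dot\Delta_k(0)^\top\zeta_k+o_\PP(1).
\]
This martingale has conditional covariance $G_N+o_\PP(1)$ by \eqref{eq:lln}. It satisfies Lyapunov's condition by \eqref{eq:varrho}. By (T4), $G_N^{1/2}\hat u\to\mathcal N(0,I)$ in distribution. Finally, $C_N^{1/2}(\hat\theta_N-\theta_0)$ is the image of $G_N^{1/2}\hat u$ under the deterministic orthogonal matrix $C_N^{1/2}I_N^{-1/2}G_N^{-1/2}$.
\end{proof}

\subsection{Proof of optimality of the rate}

\begin{proof}[Proof of Theorem \ref{thm:low}]
We use a standard stopping argument for Hellinger processes \citep[Chapter V]{JS}. Let $e=\E_{\theta_0}\sum_{k<N}\sH(X_{t_k})$. By Theorem \ref{thm:main} with $K=p_0+1$, $e$ is at most $C$ times the expression in parentheses in the statement. We may assume $0<e<1$.

For $t\in(0,1)$, let $\tau$ be the first $k$ with $\sum_{j\le k}\sH(X_{t_j})>t$. Let $\mathbb Q$ be the law of the sequence that moves from $X_{t_k}$ by $P'$ when $k<\tau$, and by $P$ otherwise. The Hellinger affinity of $\PP^N_{\theta_0}$ and $\mathbb Q$ is the expectation of $\prod_{k<\tau\wedge N}(1-\sH(X_{t_k})/2)$ under the normalized geometric means of their kernels. It is thus at least $1-t/2$, and $d_{\rm TV}(\PP^N_{\theta_0},\mathbb Q)\le\sqrt t$. Moreover,
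\[
d_{\rm TV}(\mathbb Q,\PP^N_{\theta_0+\delta})\le\mathbb Q(\tau<N)\le e/t+\sqrt t .
\]
The choice $t=e^{2/3}$ gives $d_{\rm TV}(\PP^N_{\theta_0},\PP^N_{\theta_0+\delta})\le3e^{1/3}$.

Under (A4) this is at most $C(h+\delta^\top I_N\delta)^{1/3}$, which is at most $1/3$ for small $c_0$. The two events $\{|v^\top(\check\theta-\theta)|<|v^\top\delta|/2\}$ are disjoint. Their probabilities, each under its own parameter, therefore sum to at most $4/3$.
\end{proof}

\subsection{Proof for the Lorenz system}

\begin{proof}[Proof of Theorem \ref{thm:lorenz}]
For positive $p,r,c,\sigma_1,\sigma_2$, the system is hypoelliptic and irreducible \citep[Proposition 3.1]{FGH} and geometrically ergodic \citep{MSH,FGH}. Powers of the Lyapunov function give all moments. So (A3)--(A4) hold. Write $\omega=(x_1^2+x_2^2+h)^{1/2}$.

\emph{Step 1: the bracket information.} Consider the five fields
\[
\sqrt h\,\partial_1,\quad\sqrt h\,\partial_2,\quad h^{3/2}x_1\partial_3,\quad h^{3/2}x_2\partial_3,\quad h^2\partial_3 .
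\]
Their combinations with coefficients polynomial in $(x,\sqrt h)$ are stable under commutation with $Y_0,Y_1,Y_2$. This follows from $\partial_1F=(-p,r-x_3,x_2)^\top$, $\partial_2F=(p,-1,x_1)^\top$ and $\partial_3F=(0,-x_1,-c)^\top$. So every bracket is such a combination. Conversely, each of the five fields is a polynomial combination of $Y_1$, $Y_2$, $[Y_0,Y_1]$, $[Y_0,Y_2]$ and $[Y_2,[Y_0,Y_1]]$. Replacing $\cG_\ell$ by the five fields thus changes $\|\cdot\|_x$ by at most a factor $C(1+|x|)^b$ in either direction.

The last three fields and the single field $h^{3/2}\omega\partial_3$ are combinations of one another, with coefficients $x_1/\omega$, $x_2/\omega$ and $\sqrt h/\omega$. These coefficients are bounded, and so are their derivatives along all the fields involved. Also $|\sqrt h\,\partial_i\omega|\le\omega$. Hence $\|A\|_x$ is comparable to the Euclidean norm of the coefficients of $A$, when $\partial_1,\partial_2,\partial_3$ are scaled by $\sqrt h,\sqrt h,h^{3/2}\omega(x)$. Up to factors $C(1+|x|)^b$ in either direction, $\delta^\top\Gamma_h(x)\delta$ therefore equals
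\begin{equation}\label{eq:GL}
h(x_2-x_1)^2\delta_1^2+hx_1^2\delta_2^2+\frac{x_3^2}{h\omega^2}\,\delta_3^2+\delta_4^2+\delta_5^2+\frac{\delta_6^2}{h^4\omega^4}.
\end{equation}

\emph{Step 2: the invariant law near the axis.} Put $u=x_1^2/\sigma_1^2+x_2^2/\sigma_2^2$. For $0<t\le1$,
\[
L_{\theta_0}\log(u+t)=\frac{2t}{(u+t)^2}+O(1+|x_3|).
\]
Integrating against $\nu_0$ gives $\nu_0(u\le t)\le Ct$. So $\log(u+t)$ has moments of all orders, bounded in $t$. The same computation for $(1+x_3^2)^k\log(u+t)$ then gives $\int(1+x_3^2)^k1_{u\le t}\,d\nu_0\le C_kt$. Summing over dyadic shells, we get for every $b$
\[
\int(1+|x|)^b\omega^{-2}\,d\nu_0\le C\log(1/h),\qquad\int(1+|x|)^b\omega^{-4}\,d\nu_0\le C/h .
\]
The invariant density $\pi$ is smooth by H\"ormander's theorem. It satisfies
\[
\big(\tfrac12\sigma_1^2\partial_1^2+\tfrac12\sigma_2^2\partial_2^2-F\cdot\nabla\big)(-\pi)=(p+1+c)\pi\ge0 .
\]
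By (T5), if $\pi(0,0,z)=0$ then $\pi$ vanishes on the plane $x_3=z$. So $\pi$ is positive near some point $(0,0,z)$ with $z\ne0$. Integrating over that neighbourhood gives matching lower bounds. Since \eqref{eq:GL} is diagonal in $\delta$, the formula for $I_N$ follows.

\emph{Step 3: Assumption (A5).} By Steps 1 and 2, and since $h\le\omega^2$, we have $\gamma_h\le C(1+|x|)^b(1+\omega^{-2})$. Let $g=1+\log(1+u/h)$ and $\mathcal O=\int_0^2(u(X_t)+h)^{-1}dt$. Direct differentiation gives
\[
L_{\theta_0}g^2\ge\frac4{u+h}-C(1+|x_3|)g,\qquad|\Sigma^\top\nabla g^2|^2\le\frac{16g^2}{u+h}.
\]
The variable $\sup_{t\le2}|X_t|$ has all moments. It\^o's formula and the Burkholder inequality therefore yield
\[
\|\mathcal O\|_{L^4}\le C\log^2(1/h)+C\log(1/h)\|\mathcal O\|_{L^4}^{1/2}.
\]
Hence $\|\mathcal O\|_{L^4}\le C\log^2(1/h)$.

If $X_{t_k}\in\cB_h$, the process moves by at most $C\sqrt h$ during the next step with conditional probability at least $1/2$. So
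\[
h\,\omega(X_{t_k})^{-2}\le C\,\E\Big[\int_{t_k}^{t_{k+1}}\omega(X_t)^{-2}dt\ \Big|\ \cF_{t_k}\Big].
\]
The indices with $X_{t_k}\notin\cB_h$ contribute $O(h^\infty)$. By the dual Doob inequality, $h\sum_{k<1/h}\omega(X_{t_k})^{-2}$ has $L^4$ norm at most $C\log^2(1/h)$. H\"older's inequality gives $\Lambda_h\le C\log^4(1/h)$, so (A5) holds with $\alpha=\alpha_0/2$.

Theorem \ref{thm:clt} now gives the rates. Their optimality follows from Theorem \ref{thm:low}, by perturbing one coordinate at a time towards the inside of the box.
\end{proof}

\section{Auxiliary properties}\label{S:tools}

\begin{itemize}
\item[(T1)] \emph{Stratonovich--Taylor formula} \citep[Chapter 5]{KP}. For smooth $f$ and smooth fields with bounded derivatives, $f(s,\xi_s)$ equals $\sum_{|w|\le k}Y_wf(o)\mathcal I_w(s)$ plus a remainder. For bounded $s$, the $L^q$ norm of the remainder is at most $C$ times the supremum of $|Y_wf|$ along the paths, over $|w|\in\{k+1,k+2\}$.

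\item[(T2)] \emph{Flows} \citep{Kunita,Nualart}. Fields in $C_b^\infty$ generate a flow of diffeomorphisms. Its derivatives and the inverse of its Jacobian have Sobolev norms bounded in terms of the $C^k$ norms of the fields. Pullbacks of functions and vector fields satisfy $dR^s=\sum_{i\ge0}[Y_i,R]^s\circ dW^i_s$. By the product rule, so do pullbacks of differential operators.

\item[(T3)] \emph{Malliavin calculus} \citep{Hairer,Nualart}. Let $z=z_0+\int a\,ds+\int\beta\cdot dW$ on $[0,1]$, where the $C^{1/3}$ norms of the adapted processes $a,\beta$ have all moments. Norris's lemma states that, for a universal $\tau>0$ and all $q$,
\[
\PP\big(\sup|z|\le t,\ \sup|a|+\sup|\beta|>t^\tau\big)\le C_qt^q,\qquad0<t\le1,
\]
with $C_q$ depending only on those moments. If a nonnegative definite random matrix $\mathcal C$ has all moments and $\sup_{|v|=1}\PP(v^\top\mathcal Cv\le t)\le C_qt^q$ for all $q$, then $\mathcal C^{-1}$ has all moments, with bounds depending only on these constants. Finally, $\|\cD^*k\|_{j,q}\le C\|k\|_{j+1,q}$ for $1<q<\infty$.

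\item[(T4)] \emph{Martingales and mixing} \citep{Burkholder,HH}. For martingale differences $m_k$ and $q\ge2$, Rosenthal's inequality reads
\[
\E\Big|\sum m_k\Big|^q\le C\,\E\Big(\sum\E[m_k^2\mid\cF_{k-1}]\Big)^{q/2}+C\sum\E|m_k|^q .
\]
For arbitrary $z_k\ge0$ and $q\ge1$, the dual Doob inequality reads $\|\sum\E[z_k\mid\cF_k]\|_{L^q}\le q\|\sum z_k\|_{L^q}$. A martingale array is asymptotically standard normal if its conditional covariance tends to $I$ in probability and $\sum\E|m_k|^4\to0$. The covariance of two variables bounded by one is at most four times their strong mixing coefficient.

\item[(T5)] \emph{Maximum principle} \citep{Bony}. If the fields $U_i$ and the function $f$ are smooth and $(\sum_{i\ge1}U_i^2+U_0)f\ge0$, then the set on which $f$ attains its maximum is invariant under the flows of $U_i$, $i\ge1$.
\end{itemize}

\begin{lemma}\label{lem:mart}
Let $z_k$ be adapted with conditional means $\kappa_k\ge0$. Suppose that $\E[|z_k-\kappa_k|^q\mid\cF_{k-1}]\le C_q\Lambda^{q-1}\kappa_k$ for all $q\ge2$, where $\Lambda>0$ is deterministic. Then for every $a>0$, with overwhelming probability,
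\[
\Big|\sum_{k\le N}(z_k-\kappa_k)\Big|\le\frac12\sum_{k\le N}\kappa_k+\Lambda h^{-a}.
\]
\end{lemma}
\begin{proof}
For $i\ge0$ put $u_i=2^i\Lambda h^{-a}$, and stop the martingale before the predictable sum $\sum\kappa_k$ exceeds $u_i$. By Rosenthal's inequality, the stopped martingale has $q$-th moment at most $C(\Lambda u_i)^{q/2}$. It therefore exceeds $u_i/4$ in absolute value with probability at most $C2^{-iq/2}h^{aq/2}$. These probabilities sum to $O(h^{aq/2})$. Outside the corresponding events, use the smallest $i$ with $\sum_{k\le N}\kappa_k\le u_i$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem[Bally et al.(2019)]{BCP} V. Bally, L. Caramellino and P. Pigato. Tube estimates for diffusions under a local strong H\"ormander condition. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 55, 2019.
\bibitem[Bibby and S{\o}rensen(1995)]{BS} B. M. Bibby and M. S{\o}rensen. Martingale estimation functions for discretely observed diffusion processes. \emph{Bernoulli} 1, 1995.
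\bibitem[Bony(1969)]{Bony} J.-M. Bony. Principe du maximum, in\'egalit\'e de Harnack et unicit\'e du probl\`eme de Cauchy pour les op\'erateurs elliptiques d\'eg\'en\'er\'es. \emph{Ann. Inst. Fourier} 19, 1969.
\bibitem[Burkholder(1973)]{Burkholder} D. L. Burkholder. Distribution function inequalities for martingales. \emph{Ann. Probab.} 1, 1973.
\bibitem[Ditlevsen and Samson(2019)]{DS} S. Ditlevsen and A. Samson. Hypoelliptic diffusions: filtering and inference from complete and partial observations. \emph{J. R. Stat. Soc. B} 81, 2019.
\bibitem[F\"oldes et al.(2020)]{FGH} J. F\"oldes, N. E. Glatt-Holtz and D. P. Herzog. Sensitivity of steady states in a degenerately-damped stochastic Lorenz system. arXiv:2009.08429.
\bibitem[F\"oldes and Herzog(2024)]{FH} J. F\"oldes and D. P. Herzog. Small-time asymptotics for hypoelliptic diffusions. arXiv:2412.11323.
\bibitem[Fukasawa and Ogihara(2020)]{FO} M. Fukasawa and T. Ogihara. Malliavin calculus techniques for local asymptotic mixed normality and their application to degenerate diffusions. arXiv:2005.14599.
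\bibitem[Gloter and Yoshida(2020)]{GY} A. Gloter and N. Yoshida. Adaptive and non-adaptive estimation for degenerate diffusion processes. arXiv:2002.10164.
\bibitem[Gobet(2002)]{Gobet} E. Gobet. LAN property for ergodic diffusions with discrete observations. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 38, 2002.
\bibitem[Hairer(2011)]{Hairer} M. Hairer. On Malliavin's proof of H\"ormander's theorem. \emph{Bull. Sci. Math.} 135, 2011.
\bibitem[Hall and Heyde(1980)]{HH} P. Hall and C. C. Heyde. \emph{Martingale Limit Theory and Its Application}. Academic Press, 1980.
\bibitem[Iguchi and Beskos(2023)]{IB} Y. Iguchi and A. Beskos. Parameter inference for hypo-elliptic diffusions under a weak design condition. arXiv:2312.04444.
\bibitem[Iguchi et al.(2023)]{IBG} Y. Iguchi, A. Beskos and M. M. Graham. Parameter inference for degenerate diffusion processes. arXiv:2307.16485.
\bibitem[Jacobsen(2002)]{Jacobsen} M. Jacobsen. Optimality and small $\Delta$-optimality of martingale estimating functions. \emph{Bernoulli} 8, 2002.
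\bibitem[Jacod and Shiryaev(2003)]{JS} J. Jacod and A. N. Shiryaev. \emph{Limit Theorems for Stochastic Processes}, 2nd ed. Springer, 2003.
\bibitem[Jensen et al.(2026)]{JCD}M. F. Jensen, J. R. Cornelius and S. Ditlevsen. Choosing optimal Strang splitting estimators of nonlinear stochastic differential equation models. arXiv:2607.21006.
\bibitem[Kessler(1997)]{Kessler} M. Kessler. Estimation of an ergodic diffusion from discrete observations. \emph{Scand. J. Statist.} 24, 1997.
\bibitem[Kloeden and Platen(1992)]{KP} P. E. Kloeden and E. Platen. \emph{Numerical Solution of Stochastic Differential Equations}. Springer, 1992.
\bibitem[Kunita(1990)]{Kunita} H. Kunita. \emph{Stochastic Flows and Stochastic Differential Equations}. Cambridge University Press, 1990.
\bibitem[Kusuoka and Stroock(1987)]{KS} S. Kusuoka and D. Stroock. Applications of the Malliavin calculus, Part III. \emph{J. Fac. Sci. Univ. Tokyo Sect. IA} 34, 1987.
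\bibitem[Mattingly et al.(2002)]{MSH} J. C. Mattingly, A. M. Stuart and D. J. Higham. Ergodicity for SDEs and approximations: locally Lipschitz vector fields and degenerate noise. \emph{Stochastic Process. Appl.} 101, 2002.
\bibitem[Nagel et al.(1985)]{NSW} A. Nagel, E. M. Stein and S. Wainger. Balls and metrics defined by vector fields I: basic properties. \emph{Acta Math.} 155, 1985.
\bibitem[Nualart(2006)]{Nualart} D. Nualart. \emph{The Malliavin Calculus and Related Topics}, 2nd ed. Springer, 2006.
\bibitem[Pilipovic et al.(2022)]{PSD} P. Pilipovic, A. Samson and S. Ditlevsen. Parameter estimation in nonlinear multivariate stochastic differential equations based on splitting schemes. arXiv:2211.11884.
\bibitem[Pilipovic et al.(2024)]{PSD2} P. Pilipovic, A. Samson and S. Ditlevsen. Strang splitting for parametric inference in second-order stochastic differential equations. arXiv:2405.03606.
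\bibitem[Pilipovic et al.(2026)]{PSD3} P. Pilipovic, A. Samson and S. Ditlevsen. Strang splitting estimator for nonlinear multivariate stochastic differential equations with Pearson-type multiplicative noise. arXiv:2604.16645.
\bibitem[S{\o}rensen(2024)]{Sorensen} M. S{\o}rensen. Efficient estimation for ergodic diffusion processes sampled at high frequency. arXiv:2401.04689.
\bibitem[Stanton(1997)]{Stanton} R. Stanton. A nonparametric model of term structure dynamics and the market price of interest rate risk. \emph{J. Finance} 52, 1997.
\bibitem[Uchida and Yoshida(2012)]{UY} M. Uchida and N. Yoshida. Adaptive estimation of an ergodic diffusion process based on sampled data. \emph{Stochastic Process. Appl.} 122, 2012.
\end{thebibliography}

\end{document}
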